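\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\Atm}{\mathit{Atm}}
\newcommand{\Lz}{\mathcal{L}_0}
\newcommand{\Lb}{\mathcal{L}}
\newcommand{\Lx}{\mathcal{L}^+}
\newcommand{\tri}{\triangle}
\newcommand{\Dia}{\blacklozenge}
\newcommand{\Bx}{\blacksquare}
\newcommand{\Pos}{\mathsf{P}}
\newcommand{\lex}{\le_{\mathrm{lex}}}
\newcommand{\Wt}{\mathrm{Wt}}
\newcommand{\OB}{\mathbf{OB}}
\newcommand{\DB}{\mathbf{DB}}

\title{Graded Distributed Belief with Ordinal Grades,\\ Comparisons and Belief Base Change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lorini and Rozplokhas axiomatized a logic of graded distributed belief with natural-number grades and proved it PSPACE-complete. They left ordinal grades and belief base change for future work. We extend their theorems in both directions. For ordinal grades, combined by natural sum, we give a sound and weakly complete calculus in their language. We then add linear comparisons of degrees, and deterministic private actions that reweight and pool belief bases. This language is interpreted on bases with finitely many weights other than $0$ and $\infty$. We axiomatize its validities over every \emph{scale}, that is, every nontrivial monoid of non-negative elements of a totally ordered abelian group. Both calculi are complete for finite models and for the universal context. Satisfiability in the extended language is PSPACE-complete exactly when solvability of linear constraints over the scale is in PSPACE. This is the case for the natural numbers, the non-negative rationals and the ordinals below $\varepsilon_0$.
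\end{abstract}

\section{Introduction}

In the belief base approach to epistemic logic, due to Lorini \cite{Lor18,Lor20}, each agent stores a set of formulas, and her doxastic alternatives are the states that satisfy them. The approach has been applied to distributed belief \cite{HLPRS} and to graded belief \cite{LS21}. Lorini and Rozplokhas \cite{LR} combined these two lines. In their logic \textbf{LGDDA}, stored formulas carry weights, which are natural numbers or an absorbing infinite value. A group believes $\varphi$ to degree $k$ if $\varphi$ holds wherever the violated beliefs of its members weigh at most $k$ in total. Their main results are a complete axiomatization and the PSPACE-completeness of satisfiability.

The conclusion of \cite{LR} proposes two extensions that we take up here: ordinal grades, as in Spohn's ranking theory \cite{Spohn}, and change of graded belief bases. Each meets an obstacle. The model construction of \cite{LR} subtracts one grade from another, which is not always possible for ordinals under commutative addition. Indeed, the calculus of \cite{LR} is unsound over the ordinals, and its obvious repair is incomplete (Proposition~\ref{prop:fail}). As for change, the effect of forgetting a formula depends on its current weight, which a fixed finite set of thresholds does not determine. Our reduction axioms therefore need a language that can compute with degrees.

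In this paper we prove the following.
\begin{enumerate}
\item For every ordinal $\theta\ge 1$, the language of \cite{LR} with grades below $\omega^\theta$, added by natural sum, has an explicit sound and complete calculus. Belief bases may be arbitrary (Theorem~\ref{th:ord}). The case $\theta=1$ is the logic of \cite{LR}.
\item Over every scale of grades, the extension with linear comparisons of degrees, weighted and prioritized groups, and deterministic private reweighting and pooling has a sound and complete calculus. Here each base has finitely many weights other than $0$ and $\infty$, and the valid linear constraints of the scale are taken as axioms (Theorem~\ref{th:dyn}).
\item Satisfiability for this extension is PSPACE-complete if and only if the constraint problem of the scale is in PSPACE (Theorem~\ref{th:transfer}). In particular, both languages are PSPACE-complete over the ordinals below $\omega^\theta$, for $1\le\theta\le\varepsilon_0$ (Theorem~\ref{th:pspace}).
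\end{enumerate}
Completeness always means that every valid formula is derivable; strong completeness is impossible (Remark~\ref{rem:compact}). Both calculi remain complete for finite models, and for the universal context, in which no state is excluded in advance.

Section~\ref{sec:framework} defines the scales, the models and the two languages. Section~\ref{sec:trees} introduces tree models, on which all later constructions rest. Section~\ref{sec:ax} contains the axiomatizations and Section~\ref{sec:sat} the decision procedure.

We close this introduction with the work on which we draw. Adding the weights of violated formulas is the idea of penalty logic \cite{DLS}, and adding distances across agents is standard in belief merging \cite{KP}; see \cite{Liau} for a modal treatment. Weydert \cite{Wey} studies ranks in the non-negative half of an ordered abelian group. He observes that ordinals with natural sum fall outside his setting, because $1+x=\omega$ has no solution. Our scales cover both cases. For the ungraded language without explicit belief operators, the universal context is known to yield the same validities as arbitrary contexts \cite{Lor19}. Model checking for private expansion of ungraded bases is studied in \cite{dLLS}. Our pooling actions are private, graded relatives of resolution \cite{AW} and of the reading actions of \cite{BS20}. Liang and W\'ang \cite{LW} study updates in weighted epistemic models of a different kind, whose weights represent skills.

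Several techniques are borrowed as well. Linear inequalities between terms that contain formulas come from probability logic \cite{FHM}. Reduction axioms for terms, including minima, also appear in \cite{BS26}. Adjusting distances by means of fresh atoms follows \cite{LS21,LR}. The decision procedure follows the method of small one-step models of Schr\"oder and Pattinson \cite{SP}.

\section{Framework}\label{sec:framework}

\subsection{Notation}

A \emph{scale} is a pair $(\Gamma,P)$, where $\Gamma$ is a totally ordered abelian group and $P\neq\{0\}$ is a submonoid of non-negative elements with $\Gamma=P-P$. The \emph{grades} are the elements of $P^\infty=P\cup\{\infty\}$. The element $\infty$ is greatest and absorbs addition, and $0\cdot\infty=0$. We do not assume that $x\le z$ implies $z-x\in P$ for $x,z\in P$.

The \emph{rational scale} is $(\mathbb{Q},\mathbb{Q}_{\ge0})$. For an ordinal $\theta\ge1$, the \emph{ordinal scale} $\mathbb{O}_\theta$ is defined as follows. Its group consists of the finite formal sums $x=\sum_{e<\theta}\omega^e x_e$ with $x_e\in\mathbb{Z}$, added coefficientwise. A nonzero sum is positive if its coefficient at the largest exponent present is positive. The set $P$ consists of the sums with all $x_e\ge0$. By Cantor's normal form, $P$ is the set of ordinals below $\omega^\theta$ with the usual order, and $+$ is the natural (Hessenberg) sum. Thus $\mathbb{O}_1=(\mathbb{Z},\mathbb{N})$. The absorbing grade written $\omega$ in \cite{LR} is our $\infty$.

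A \emph{constraint} is a Boolean combination of expressions $t\ge0$ and $\Pos(t)$. Here $t$ is built from constants in $P$ and variables ranging over $\Gamma$, by addition and multiplication by integers, and $\Pos(t)$ means $t\in P$. Equality, strict order and the lexicographic order $\lex$ on tuples are abbreviations.

\subsection{Semantics}

Fix a scale, a countably infinite set $\Atm$ of atoms, and agents $\Agt=\{1,\dots,n\}$. A \emph{group} is a nonempty set $J\subseteq\Agt$. The language $\Lz$ of explicit belief is
\[
\alpha::=p\mid\neg\alpha\mid\alpha\wedge\alpha\mid\tri_i^k\alpha
\qquad(p\in\Atm,\ i\in\Agt,\ k\in P^\infty\setminus\{0\}).
\]

\begin{definition}
A \emph{state} is a tuple $S=(B_1,\dots,B_n,V)$ with $B_i\colon\Lz\to P^\infty$ and $V\subseteq\Atm$. It satisfies $p$ iff $p\in V$, and $\tri_i^k\alpha$ iff $B_i(\alpha)\ge k$. Connectives are classical. The state is \emph{regular} if each $B_i$ takes a value outside $\{0,\infty\}$ on only finitely many formulas. It is \emph{finite} if $V$ and the supports of all $B_i$ are finite.

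A \emph{model} is a pair $(S,U)$ of a state and a set of states, called the \emph{context}. It is \emph{regular} if all its states are regular, and \emph{finite} if $U$ and all its states are finite.
\end{definition}

\begin{definition}
For $k\in P$, we write $S\,R_J^k\,T$ if $\sum_{i\in J}\sum_{\alpha\in Y}B_i(\alpha)\le k$ for every finite set $Y\subseteq\Lz$ of formulas false at $T$. Here the $B_i$ are the bases of $S$.
\end{definition}

Over $\mathbb{O}_1$ this is the accessibility relation of \cite{LR}. Over the ordinals it amounts to reading an infinite sum as the supremum of its finite subsums.

For regular $S$, define the \emph{distance vector} $\rho(S,T)\in(P^\infty)^n$ by
\[
\rho_i(S,T)=\sum_{\alpha:\,T\not\models\alpha}B_i(\alpha).
\]
This sum either contains $\infty$ or has finitely many nonzero terms. For fixed $S$ it takes finitely many values, and $S\,R_J^k\,T$ iff $\sum_{i\in J}\rho_i(S,T)\le k$. We call $T$ \emph{$J$-admissible} if $\rho_i(S,T)\ne\infty$ for all $i\in J$.

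\subsection{Language}

The \emph{basic language} $\Lb$ is that of \cite{LR}, with grades from our scale:
\[
\varphi::=\alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_J^k\varphi\qquad(\alpha\in\Lz,\ k\in P).
\]
It is interpreted in all models. Formulas of $\Lz$ are evaluated at $S$, and $(S,U)\models\Box_J^k\varphi$ iff $(T,U)\models\varphi$ for all $T\in U$ with $S\,R_J^k\,T$.

For the extended language we generalize groups. A \emph{policy} is a nonzero matrix $C$ of natural numbers with $n$ columns, and $J(C)$ is the set of indices of its nonzero columns. Each row weights the agents, and later rows break the ties left by earlier ones. We identify a group with the one-row policy given by its indicator vector.

The \emph{extended language} $\Lx$ has formulas, terms and actions:
\begin{align*}
\varphi&::=\alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_J^k\varphi\mid\Dia_J\varphi\mid t\ge0\mid\Pos(t)\mid[a]\varphi,\\
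t&::=k\mid w_i(\alpha)\mid\kappa_{C,l}(\varphi)\mid t+t\mid m\cdot t\mid(\varphi\,?\,t:t),\\
a&::=(i,\alpha){:=}t\mid(i,\alpha){:=}\infty\mid N.
\end{align*}
Here $k\in P$, $m\in\mathbb{Z}$, $l$ is a row index of $C$, and $N$ is an $n\times n$ matrix of natural numbers with no zero row. We write $\kappa_C(\varphi)$ for the tuple of all $\kappa_{C,l}(\varphi)$, $\Dia_C$ for $\Dia_{J(C)}$, and $\Bx_C$ for $\neg\Dia_C\neg$. An expression is \emph{static} if it contains no operator $[a]$.

\begin{definition}
The language $\Lx$ is interpreted in regular models $(S,U)$. Terms take values in $\Gamma$, and arithmetic has its usual meaning. The remaining new clauses are these.
\begin{itemize}
\item $\Dia_J\varphi$ holds iff $(T,U)\models\varphi$ for some $J$-admissible $T\in U$.
\item The \emph{weight} $w_i(\alpha)$ is $B_i(\alpha)$ if $B_i(\alpha)\neq\infty$, and $0$ otherwise.
\item The \emph{rank} $\kappa_C(\varphi)$ is the lexicographically least vector $C\rho(S,T)$, over the $J(C)$-admissible $T\in U$ with $(T,U)\models\varphi$. It is the zero vector if there is no such $T$.
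\item $(\varphi\,?\,t:t')$ has the value of $t$ if $\varphi$ holds, and that of $t'$ otherwise.
\item $[a]\varphi$ holds iff $(S^a,U)\models\varphi$.
\end{itemize}
The state $S^a$ is obtained as follows. The action $(i,\alpha){:=}t$ sets $B_i(\alpha)$ to the current value of $t$, provided that this value is in $P$ and $B_i(\alpha)\ne\infty$. Otherwise it changes nothing. The action $(i,\alpha){:=}\infty$ sets $B_i(\alpha)$ to $\infty$. The \emph{pooling} action $N$ simultaneously replaces each $B_i$ by $\sum_jN_{ij}B_j$.
\end{definition}

Actions preserve regularity. They are private in the sense that the context does not change. The two default values $0$ lose no information, since $\tri_i^\infty\alpha$ and $\Dia_C\varphi$ detect when they apply.

We need some syntactic terminology. The \emph{arguments} in an expression are the formulas to which $\tri$, $w$, $\Box$, $\Dia$ or $\kappa$ is applied, and the formulas $\alpha$ on the left of assignments. An occurrence is \emph{top-level} if it lies in no argument. The \emph{depth} of a formula is the maximal nesting of arguments in it. Given a formula $\varphi_0$, let $\Sigma$ be the set of all formulas occurring anywhere in it. We put
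\[
\Sigma_h=\{\psi\in\Sigma:\psi\text{ has depth at most }h\},\qquad\Sigma_{-1}=\emptyset,\qquad A_h=\Sigma_{h-1}\cap\Lz.
\]

\subsection{Conceptual Analysis}

When $\Dia_J\top$ holds, the term $\kappa_J(\top)$ is the degree of disagreement within $J$ in the sense of \cite{LR}. We can now compare two groups directly, as in $\kappa_J(\top)>\kappa_{J'}(\top)$. The formula
\[
\mathit{Bel}_J\,\varphi\ :=\ \Bx_J\varphi\vee\kappa_J(\neg\varphi)>\kappa_J(\top)
\]
says that $\varphi$ holds at all admissible states nearest to the group. It describes what the group believes after settling its conflicts at least cost.

Assignments express forgetting, $(i,\alpha){:=}0$, and reinforcement, $(i,\alpha){:=}w_i(\alpha)+k$. Pooling can give every member of a group the base of the whole group. One can also replace the numerical bound in $\Box_J^k$ by a bound under set inclusion. For finite $Z\subseteq\Lz$, prefix $\Box_J^0\varphi$ with the actions $(i,\alpha){:=}0$ for all $i\in J$ and $\alpha\in Z$. The result says that $\varphi$ holds at every admissible state at which the violated beliefs of the group all lie in $Z$.

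\begin{example}
Three engineers, $J=\{1,2,3\}$, assess whether a bridge is safe ($p$). The first has a laboratory report, so $B_1(\neg p)=\omega$. The others have only inspected the bridge by eye, so $B_2(p)=2$ and $B_3(p)=3$. All other weights are $0$, and the context contains all regular states. Then $\kappa_J(p)=\omega$ and $\kappa_J(\neg p)=5$. Hence $\mathit{Bel}_J\neg p$ holds, and no finite number of further inspections would change this.

Now the second engineer obtains a report with the opposite finding, which is the action $(2,p){:=}\omega$. Afterwards $\kappa_J(\neg p)=\omega+3$, so $\mathit{Bel}_J\,p$ holds. The reports cancel, and the third engineer decides the matter. With the absorbing grade $\infty$ in place of $\omega$, no state would be admissible and the group would believe $\bot$.
\end{example}

\section{Alternative semantics}\label{sec:trees}

The quasi-models of \cite{LR} require a distance to be at least the total weight of the violated beliefs. The difference is later assigned to a fresh atom. Since this difference need not be a grade in our setting, we take it as primitive and compute the distance from it.

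\begin{definition}
A \emph{tree model} is a finite rooted tree. Each node $u$ is labelled with a finite state $(b_1^u,\dots,b_n^u,V^u)$, and each node $v$ other than the root has a \emph{residue} $y(v)\in(P^\infty)^n$. Formulas of $\Lz$ and weight terms are evaluated at a node by its label. For a child $v$ of $u$, put
\[
d_i(v)=y_i(v)+\sum_{\alpha:\,v\not\models\alpha}b_i^u(\alpha).
\]
Static expressions are evaluated at $u$ as in a regular model, with the children $v$ of $u$ in place of the states $T\in U$, and $d(v)$ in place of $\rho(S,T)$.
\end{definition}

A formula is \emph{over} $X\subseteq\Atm$ if all its atoms are in $X$.

\begin{lemma}\label{lem:real}
Let a tree model be given, and let $X$ be a finite set containing all atoms in the valuations and supports of its labels. There are distinct regular states $S_u$, one for each node, and a set $U$ of regular states containing them, such that for every node $u$:
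\begin{enumerate}
\item[(a)] $S_u$ agrees with the label of $u$ on the atoms in $X$ and on the weights of formulas over $X$.
\item[(b)] Let $T\in U$. In the base of agent $i$ at $S_u$, the formulas that are false at $T$ and not over $X$ have total weight $y_i(v)$ if $T=S_v$ for a child $v$ of $u$, and $\infty$ otherwise.
\item[(c)] $u\models\varphi$ iff $(S_u,U)\models\varphi$, for every static $\varphi$ over $X$.
\end{enumerate}
One can arrange that $U$ and its states are finite. Alternatively, one can take $U$ to be the set of all regular states. In the latter case, (c) also holds for basic formulas with the set of all states as context.
\end{lemma}

\begin{proof}
Choose distinct atoms $q_u\notin X$ for the nodes. The valuation of $S_u$ is $V^u\cup\{q_u\}$. The base of agent $i$ agrees with $b_i^u$ on formulas over $X$. It gives weight $y_i(v)$ to $\neg q_v$ for each child $v$ of $u$, and weight $\infty$ to
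\[
\eta_u=(q_u\wedge\neg q_u)\vee\bigvee_{v\text{ child of }u}q_v.
\]

In the finite version, all other weights are $0$ and $U$ is the set of all $S_u$. Then (a) is immediate. For a child $v$ of $u$, the state $S_v$ satisfies $\eta_u$, and among the formulas $\neg q_{v'}$ it falsifies only $\neg q_v$. Every other state of $U$ falsifies $\eta_u$. This gives (b).

In the universal version we define the states from the leaves upwards. At $S_u$, every agent additionally gives weight $\infty$ to $q_v\to\gamma$, for each child $v$ and each $\gamma\in\Lz$ true at $S_v$. All remaining weights are $0$, so $S_u$ is regular. The added formulas are true at the states of all children. Let $T$ be any other state, regular or not. If $T$ satisfies $\eta_u$, then it satisfies $q_v$ for some child $v$. As $T\ne S_v$, the two states differ on an atom or on a weight $B_j(\beta)$. In the second case they differ on $\tri_j^k\beta$, where $k$ is the larger weight. Hence some $\gamma$ is true at $S_v$ and false at $T$, and $T$ falsifies $q_v\to\gamma$. So (b) holds for every state $T$.

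In both versions, (a) implies that $v$ and $S_v$ satisfy the same $\Lz$-formulas over $X$. Together with (b), this gives $\rho(S_u,S_v)=d(v)$ for each child $v$ of $u$. Every other state of the context is at distance $\infty$ from $S_u$ for every agent, so it affects no modality and no rank. Now (c) follows by simultaneous induction on formulas and terms.
\end{proof}

\section{Axiomatics}\label{sec:ax}

\subsection{Ordinal grades in the basic language}

In this subsection the scale is $\mathbb{O}_\theta$. The calculus of \cite{LR} consists of classical logic, the axiom K and necessitation for each $\Box_J^k$, the axiom
\begin{equation}\tag{Mon}
\tri_i^k\alpha\to\tri_i^{k'}\alpha\qquad(k\ge k'),
\end{equation}
and two interaction axioms. The first has premises $\tri_i^{k'}\alpha$ with $i\in J$, at most one for each pair $(i,\alpha)$. It says that at every $R_J^k$-successor, the grades $k'$ of the premises whose $\alpha$ fails add up to at most $k$. The second concerns a finite set $\Psi$ of formulas $\Box_{J'}^{k'}\psi$ with $J'\subseteq J$:
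\begin{equation}\label{eq:old}
\bigwedge\Psi\to\Box_J^k\bigvee_{\delta}\bigwedge\Big\{\psi:\Box_{J'}^{k'}\psi\in\Psi,\ \sum_{i\in J'}\delta(i)\le k'\Big\},
\end{equation}
where $\delta\colon J\to P$ ranges over the functions with sum $k$.

\begin{proposition}\label{prop:fail}
Let $\theta\ge2$ and $n\ge2$. Then (\ref{eq:old}) is unsound. If $\delta$ is allowed to have any sum at most $k$, with repeated disjuncts omitted, the resulting calculus is incomplete.
\end{proposition}

\begin{proof}
The only decompositions of $\omega$ into two grades are $\omega+0$ and $0+\omega$. So (\ref{eq:old}) yields
\[
\Box_{\{1\}}^0p\wedge\Box_{\{2\}}^0q\to\Box_{\{1,2\}}^\omega(p\vee q).
\]
This fails if the only nonzero weights are $B_1(p)=B_2(q)=1$ and the context consists of one state, which falsifies $p$ and $q$.

For the second claim, let $\chi=p\vee q\vee r$ and consider
\begin{equation}\label{eq:three}
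\tri_1^1p\wedge\tri_1^1q\wedge\tri_1^1r\wedge\Box_{\{1\}}^\omega\chi\to\Box_{\{1\}}^{\omega+1}\chi.
\end{equation}
In a countermodel, some finite set of violated formulas containing $p,q,r$ would have weight above $\omega$ and at most $\omega+1$. But the coefficients of $\omega+1$ add up to $2$, so it is not a sum with three nonzero terms. Hence (\ref{eq:three}) is valid.

Now take a Kripke structure with two worlds and one edge. The only nonzero weights are agent $1$'s weights $1$ on $p,q,r$ at the first world. The second world falsifies these atoms, and the edge to it has distance vector $d=(\omega+1,\infty,\dots,\infty)$. Evaluate boxes by adding the components of $d$. The first interaction axiom holds at both worlds, because $d$ dominates the violated weights. The modified axiom (\ref{eq:old}) holds with $\delta$ the restriction of $d$ to $J$. The other axioms hold too, and the rules preserve truth at both worlds. But (\ref{eq:three}) fails at the first world.
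\end{proof}

So one must consider how the violated weights sit inside a distance, and not only how large they are. The next lemma reduces this question to finitely many cases.

Let $E\subseteq\theta$ be finite with $0\in E$, and let $M\ge1$ be an integer. The \emph{grid} $F=F(E,M)$ consists of $\infty$ and all $x\in P$ with $x_e\le M$ for $e\in E$ and $x_e=0$ for $e\notin E$. It \emph{covers} $k\in P$ if $k\in F$ and all coefficients of $k$ are less than $M$. Grids are finite, and every finite subset of $P$ is covered by some grid. We write $\lfloor x\rfloor$ for the largest element of $F$ not exceeding $x$.

\begin{lemma}\label{lem:round}
If $F$ covers $k$, then for all $x,z\in P^\infty$ we have $x+z\le k$ iff $\lfloor x\rfloor+z\le k$.
\end{lemma}

\begin{proof}
One direction follows from $\lfloor x\rfloor\le x$. For the other, assume $\lfloor x\rfloor+z\le k$ and $x\notin F$. Then $x,z\in P$. Let $e$ be the largest exponent at which $x$ breaks the conditions defining $F$. Let $f$ agree with $x$ above $e$, and at exponents up to $e$ let it have coefficient $M$ on $E$ and $0$ elsewhere. Then $f\in F$ and $f<x$, so $f+z\le k$.

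Let $e'$ be the largest member of $E$ with $e'\le e$. Since $(f+z)_{e'}\ge M>k_{e'}$, we have $f+z<k$. At the largest exponent $g$ where the two differ, $k_g>(f+z)_g\ge0$. Hence $g\in E$ and $g>e'$, and therefore $g>e$. As $x+z$ and $f+z$ agree above $e$, we get $x+z<k$.
\end{proof}

For $f\in F$, let $\Wt_i^F(\alpha,f)$ abbreviate $\tri_i^f\alpha\wedge\neg\tri_i^{f^+}\alpha$, where $f^+$ is the next element of $F$. The first conjunct is omitted if $f=0$, and the second if $f=\infty$. The formula says that $\lfloor B_i(\alpha)\rfloor=f$.

\begin{definition}
The calculus $\OB_\theta$ consists of classical logic, K and necessitation for each $\Box_J^k$, (Mon), and the axiom
\begin{multline}\tag{Int}
\bigwedge_{i\in J,\ \alpha\in A}\Wt_i^F(\alpha,b_i(\alpha))\wedge\bigwedge\Psi\ \to\\
\Box_J^k\bigvee_{\substack{Z\subseteq A,\ y\in F^J\\ d_{Z,y}(J)\le k}}
\Big(\bigwedge_{\alpha\in A\setminus Z}\alpha\ \wedge\bigwedge_{\alpha\in Z}\neg\alpha\ \wedge
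\bigwedge_{\substack{\Box_{J'}^{k'}\psi\in\Psi\\ d_{Z,y}(J')\le k'}}\psi\Big).
\end{multline}
Here $A\subseteq\Lz$ is finite, $\Psi$ is a finite set of formulas $\Box_{J'}^{k'}\psi$ with $J'\subseteq J$, the grid $F$ covers $k$ and all these $k'$, each $b_i$ maps $A$ to $F$, and
\[
d_{Z,y}(J')=\sum_{i\in J'}\Big(y_i+\sum_{\alpha\in Z}b_i(\alpha)\Big).
\]
\end{definition}

\begin{theorem}\label{th:ord}
For every ordinal $\theta\ge1$ and every $\varphi_0\in\Lb$ over $\mathbb{O}_\theta$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\varphi_0$ is derivable in $\OB_\theta$;
\item[(ii)] $\varphi_0$ is true in all models;
\item[(iii)] $\varphi_0$ is true in all finite models;
\item[(iv)] $\varphi_0$ is true in all models whose context is the set of all states.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Soundness.} Only (Int) needs an argument. Suppose its antecedent holds in $(S,U)$, and let $T\in U$ with $S\,R_J^k\,T$. Let $Z$ be the set of members of $A$ false at $T$. Whenever $\Box_{J'}^{k'}\psi\in\Psi$ and $(T,U)\not\models\psi$, the relation $S\,R_{J'}^{k'}\,T$ fails. We then choose a finite set of formulas false at $T$ whose total weight for $J'$ exceeds $k'$. Let $Y$ be the union of $Z$ and the chosen sets, and put
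\[
y_i=\Big\lfloor\sum_{\alpha\in Y\setminus Z}B_i(\alpha)\Big\rfloor\qquad(i\in J).
\]
Apply Lemma~\ref{lem:round} to one summand at a time. For all $J'\subseteq J$ and all $k'$ covered by $F$, this gives
\[
d_{Z,y}(J')\le k'\iff\sum_{i\in J'}\sum_{\alpha\in Y}B_i(\alpha)\le k'.
\]
Thus $d_{Z,y}(J)\le k$, and $d_{Z,y}(J')>k'$ for each member of $\Psi$ whose $\psi$ fails in $(T,U)$. So $(T,U)$ satisfies the disjunct for $(Z,y)$. This proves that (i) implies (ii), and (ii) implies (iii) and (iv) trivially.

\textbf{Completeness.} Fix a grid $F$ covering all grades other than $\infty$ in $\varphi_0$. We show by induction on $h\ge0$ that for every maximal consistent set $\Phi$ there is a tree model whose root satisfies exactly those members of $\Sigma_h$ that lie in $\Phi$.

For $i\in\Agt$ and $\alpha\in A_h$, let $b_i(\alpha)$ be the largest nonzero $f\in F$ with $\tri_i^f\alpha\in\Phi$, or $0$ if there is none. Then $\Wt_i^F(\alpha,b_i(\alpha))\in\Phi$. Label the root with these weights, with weight $0$ outside $A_h$, and with the atoms in $\Sigma\cap\Phi$. By (Mon), a formula $\tri_i^k\alpha\in\Sigma_h$ is true at the root iff it is in $\Phi$.

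We add one child for each $\Box_J^k\chi\in\Sigma_h\setminus\Phi$; there are none when $h=0$. Apply (Int) with $A=A_h$, taking for $\Psi$ the boxes in $\Sigma_h\cap\Phi$ whose groups are contained in $J$. Its consequent is in $\Phi$. By K and necessitation, some maximal consistent set $\Phi'$ contains both $\neg\chi$ and one of the disjuncts, say that for $(Z,y)$. Attach the tree for $\Phi'$ and $h-1$, giving its root $v$ the residue $y$ on $J$ and $\infty$ outside $J$. The members of $A_h$ false at $v$ are exactly those of $Z$. Hence $\sum_{i\in J'}d_i(v)=d_{Z,y}(J')$ for all $J'\subseteq J$. In particular, $v$ refutes $\Box_J^k\chi$.

Conversely, let $\Box_{J'}^{k'}\psi\in\Sigma_h\cap\Phi$, and let $v$ be a child as above with $\sum_{i\in J'}d_i(v)\le k'$. Then $J'\subseteq J$, so the box is in $\Psi$ and $\psi$ is a conjunct of the chosen disjunct. Thus $\psi\in\Phi'$ and $v\models\psi$. The Boolean cases are immediate, which completes the induction.

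If $\varphi_0$ is not derivable, some maximal consistent set omits it, so it is false at the root of a tree model. By Lemma~\ref{lem:real}, both (iii) and (iv) fail.
\end{proof}

\begin{remark}\label{rem:compact}
Over any scale, the set $\{\tri_1^kp:k\in P\setminus\{0\}\}$ entails $\tri_1^\infty p$, and no finite subset does. So no sound finitary calculus is strongly complete. The same example shows that Theorem~1 of \cite{LR}, which is stated for arbitrary sets of premises, has to be read for finite sets.
\end{remark}

\subsection{Comparisons and belief base change}

The scale is again arbitrary. In $\Lx$ we can avoid disjunctions over all ways of dividing a distance among the agents, because a suitable division can be named. Given a policy $C$, form $\widehat C$ by appending the unit rows for the agents of $J(C)$, in increasing order. For $i\in J(C)$, the \emph{share} $s_{C,i}(\varphi)$ is the component of $\kappa_{\widehat C}(\varphi)$ at the appended row for $i$. For other $i$ it is the term $0$. If $\Dia_C\varphi$ holds, the tuple $s_C(\varphi)$ agrees on $J(C)$ with $\rho(S,T)$ for a single state $T$ attaining $\kappa_C(\varphi)$.

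Next we define the formula $\varphi^a$, for static $\varphi$ and $a$. First rewrite the top-level occurrences of $\Box_J^k$, and of $\tri_i^k$ with $k\ne\infty$, by the equivalences (Def$\Box$) and (Def$\tri$) below. Then make the following simultaneous replacements at top level, leaving everything else unchanged.
\begin{itemize}
\item For $a=(i,\alpha){:=}t$, let $c$ be the $i$-th column of $C$ and put
\begin{gather*}
e=\big(\neg\tri_i^\infty\alpha\wedge\Pos(t)\ ?\ t-w_i(\alpha):0\big),\\
x=\kappa_C(\psi\wedge\alpha),\qquad x'=\kappa_C(\psi\wedge\neg\alpha)+c\cdot e.
\end{gather*}
Replace $w_i(\alpha)$ by $w_i(\alpha)+e$. Replace $\kappa_C(\psi)$, componentwise, by
\[
\big(\Dia_C(\psi\wedge\neg\alpha)\wedge(\Dia_C(\psi\wedge\alpha)\to x'\lex x)\ ?\ x':x\big).
\]
\item For $a=(i,\alpha){:=}\infty$, replace $\tri_i^\infty\alpha$ by $\top$ and $w_i(\alpha)$ by $0$. When $i\in J(C)$, replace $\Dia_C\psi$ by $\Dia_C(\psi\wedge\alpha)$ and $\kappa_C(\psi)$ by $\kappa_C(\psi\wedge\alpha)$.
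\item For $a=N$ and all $i,\beta$, let $H=\bigvee_{j:\,N_{ij}>0}\tri_j^\infty\beta$. Replace $\tri_i^\infty\beta$ by $H$ and $w_i(\beta)$ by $(H\,?\,0:\sum_jN_{ij}w_j(\beta))$. Replace $\Dia_C\psi$ by $\Dia_{CN}\psi$ and $\kappa_C(\psi)$ by $\kappa_{CN}(\psi)$. The matrix $CN$ is nonzero because $N$ has no zero row.
\end{itemize}

\begin{definition}
The calculus $\DB$ for a given scale consists of classical logic, K and necessitation for each $\Bx_J$, and the following.
\begin{itemize}
\item (Lin): every formula obtained by substituting terms for the variables of a constraint that is true under all assignments.
\item (RE): replacement of provably equivalent formulas, except within the $\Lz$-arguments of $\tri$, $w$ and assignments.
\item The axioms
\end{itemize}
\begin{align}
&(\varphi\to(\varphi\,?\,t:t')=t)\wedge(\neg\varphi\to(\varphi\,?\,t:t')=t')\tag{Cond}\\
&\Pos(w_i(\alpha))\wedge(\tri_i^\infty\alpha\to w_i(\alpha)=0)\tag{W}\\
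&\tri_i^k\alpha\leftrightarrow(\tri_i^\infty\alpha\vee w_i(\alpha)\ge k)\qquad(k\neq\infty)\tag{Def$\tri$}\\
&\Box_J^k\varphi\leftrightarrow(\Bx_J\varphi\vee\kappa_J(\neg\varphi)>k)\tag{Def$\Box$}\\
&\tri_i^\infty\alpha\to\Bx_J\alpha\qquad(i\in J)\tag{Hard}\\
&\neg\Dia_C\varphi\to\kappa_C(\varphi)=0\tag{Null}\\
&\kappa_C(\varphi)=C\,s_C(\varphi)\tag{Share}\\
&\Dia_C\varphi\to\bigvee_{\chi\in\{\psi,\neg\psi\}}\big(\Dia_C(\varphi\wedge\chi)\wedge\kappa_C(\varphi)=\kappa_C(\varphi\wedge\chi)\big)\tag{Split}\\
&\Dia_{C'}\varphi\wedge\Bx_{C'}(\varphi\to\psi)\to\Dia_C\psi\wedge\kappa_C(\psi)\lex C\,s_{C'}(\varphi)\tag{Opt}\\
&\Dia_C\varphi\wedge\Bx_C\Big(\varphi\to\bigwedge_{\alpha\in Z}\neg\alpha\Big)\to\Pos\Big(s_{C,i}(\varphi)-\sum_{\alpha\in Z}w_i(\alpha)\Big)\tag{Div}\\
&[a]\varphi\leftrightarrow\varphi^a\qquad(a\text{ and }\varphi\text{ static}).\tag{Red}
\end{align}
In (Opt) we require $J(C)\subseteq J(C')$. In (Div) we require that $i\in J(C)$ and that $Z\subseteq\Lz$ is finite.
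\end{definition}

Axiom (Div) says that an agent's share, less the weights of some violated beliefs, is again a grade. It is this axiom that accounts for validities such as (\ref{eq:three}).

\begin{lemma}\label{lem:truth}
Let $\varphi_0$ be static and contain no operator $\Box_J^k$. For every $h\ge0$ and every maximal $\DB$-consistent set $\Phi$, there is a tree model whose root satisfies exactly those members of $\Sigma_h$ that lie in $\Phi$.
\end{lemma}

\begin{proof}
We use induction on $h$. A \emph{query} is a pair $q=(C,\psi)$, where $C$ is a policy or group occurring in $\varphi_0$ and $\psi\in\Sigma_{h-1}$. It is \emph{active} if $\Dia_C\psi\in\Phi$. For $h=0$ there are no queries, and the construction below yields a single node.

\emph{The children.} Let $q=(C,\psi)$ be active. Apply (Split) once for each $\chi\in\Sigma_{h-1}$, and chain the equations by (Lin). We obtain a conjunction $\xi_q$ of $\psi$ and, for each such $\chi$, one of $\chi$ and $\neg\chi$, such that
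\begin{equation}\label{eq:split}
\Dia_C\xi_q\in\Phi\qquad\text{and}\qquad\big(\kappa_C(\psi)=\kappa_C(\xi_q)\big)\in\Phi.
\end{equation}
By necessitation, $\xi_q$ is consistent. Extend it to a maximal consistent set and apply the induction hypothesis. This gives a tree with root $v_q$ such that, for $\chi\in\Sigma_{h-1}$, we have $\vdash\xi_q\to\chi$ if $v_q\models\chi$, and $\vdash\xi_q\to\neg\chi$ otherwise. In particular $v_q\models\psi$. The nodes $v_q$ will be the children of a new root.

\emph{The numbers.} Regard weight terms, rank terms and conditional terms as variables, so that each formula $t\ge0$ or $\Pos(t)$ becomes a constraint. Any finitely many constraints in $\Phi$ have a common solution, since otherwise (Lin) would refute their conjunction. The rest of the proof uses finitely many constraints from $\Phi$, and which ones it uses does not depend on the solution. They are the equations in (\ref{eq:split}), the constraints supplied by the axiom instances cited below, and each atomic constraint in $\Sigma_h$ or its negation. Let $\nu$ be a common solution.

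\emph{The root label.} The valuation consists of the atoms in $\Sigma\cap\Phi$. For $\alpha\in A_h$, put $b_i(\alpha)=\infty$ if $\tri_i^\infty\alpha\in\Phi$, and $b_i(\alpha)=\nu(w_i(\alpha))$ otherwise. All other weights are $0$. By (W), these are grades, and for $\alpha\in A_h$ the term $w_i(\alpha)$ has value $\nu(w_i(\alpha))$ at the root. By (Def$\tri$), a formula $\tri_i^k\alpha\in\Sigma_h$ is true at the root iff it is in $\Phi$.

\emph{The residues.} Let $q=(C,\psi)$ be active, and let $Z$ be the set of members of $A_h$ false at $v_q$. For $i\in J(C)$ and $\alpha\in Z$ we have $b_i(\alpha)\ne\infty$. Otherwise (Hard) would put $\Bx_C\alpha$ in $\Phi$, contradicting $\Dia_C\xi_q\in\Phi$ and $\vdash\xi_q\to\neg\alpha$. So by (Div),
\[
y_i(v_q):=\nu(s_{C,i}(\xi_q))-\sum_{\alpha\in Z}b_i(\alpha)
\]
lies in $P$. For $i\notin J(C)$ put $y_i(v_q)=\infty$. Then $d(v_q)$ agrees with $\nu(s_C(\xi_q))$ on $J(C)$ and is $\infty$ elsewhere.

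\emph{Verification.} Let $q=(C,\psi)$ be any query. Suppose that a child $v_{q'}$, with $q'=(C',\psi')$, is $J(C)$-admissible and satisfies $\psi$. Then $J(C)\subseteq J(C')$ and $\vdash\xi_{q'}\to\psi$. By (Opt), $q$ is active and
\[
\nu(\kappa_C(\psi))\lex C\,d(v_{q'}).
\]
If $q$ is active, then $v_q$ is such a child, and for it equality holds by (\ref{eq:split}) and (Share). If $q$ is not active, there is no such child, and $\nu(\kappa_C(\psi))=0$ by (Null). So $\Dia_C\psi$ is true at the root iff it is in $\Phi$, and $\kappa_C(\psi)$ has value $\nu(\kappa_C(\psi))$ there.

A simultaneous induction on top-level terms and formulas now shows that each such term $t$ in a member of $\Sigma_h$ has value $\nu(t)$, and that each member of $\Sigma_h$ is true iff it is in $\Phi$. Conditional terms are handled by (Cond), and atomic constraints by the choice of $\nu$.
\end{proof}

\begin{theorem}\label{th:dyn}
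For every scale and every $\varphi\in\Lx$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\varphi$ is derivable in $\DB$;
\item[(ii)] $\varphi$ is true in all regular models;
\item[(iii)] $\varphi$ is true in all finite models;
\item[(iv)] $\varphi$ is true in all regular models whose context is the set of all regular states.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Soundness.} We check the last five axioms; the rest follows directly from the semantics. (Split) holds because a state attaining the rank satisfies $\psi$ or $\neg\psi$. If $\Dia_C\varphi$ fails, both sides of (Share) are zero. Otherwise $s_C(\varphi)$ lists the distances to a state $T$ attaining $\kappa_C(\varphi)$, which gives (Share). Under the antecedent of (Div), this $T$ falsifies all of $Z$. As $T$ is admissible, agent $i$ has no weight $\infty$ on $Z$, and the difference in (Div) is the sum of her other weights violated at $T$. So it lies in $P$. Under the antecedent of (Opt), the state described by $s_{C'}(\varphi)$ is $J(C)$-admissible and satisfies $\psi$, so it is among those over which $\kappa_C(\psi)$ is minimized.

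For (Red), note that the arguments of modalities and ranks are evaluated in models $(T,U)$, which the action does not affect. The action $(i,\alpha){:=}t$ adds the value of $e$ to $w_i(\alpha)$ and preserves admissibility. On admissible states it adds $c\cdot e$ to $C\rho(S,T)$ if $T\not\models\alpha$, and nothing otherwise. Since $\lex$ is invariant under translation, the new rank is the smaller of $x$ and $x'$, counting only those that are attained by some state. The action $(i,\alpha){:=}\infty$ makes the states falsifying $\alpha$ inadmissible for groups containing $i$, and changes no other distance. The action $N$ turns $\rho(S,T)$ into $N\rho(S,T)$. In each case the replacements defining $\varphi^a$ give the new values.

\textbf{Completeness.} Applying (Red) and (RE) to an innermost dynamic operator lowers the number of such operators by one. Doing this repeatedly and then using (Def$\Box$), we see that $\varphi$ is provably equivalent to a formula $\varphi_0$ as in Lemma~\ref{lem:truth}. If $\varphi$ is not derivable, that lemma gives a tree model falsifying $\varphi_0$. By Lemma~\ref{lem:real} and soundness, both (iii) and (iv) fail for $\varphi$. Finally, (ii) implies (iii) and (iv) trivially.
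\end{proof}

\section{One-step models and satisfiability checking}\label{sec:sat}

Fix a notation, recognizable in polynomial time, for the grades that may occur in inputs, including $0$. Integers are written in binary. The number $n$ of agents is part of the input, in unary. The \emph{constraint problem} of the scale asks whether a given constraint has a solution. Satisfiability for $\Lx$ refers to regular models.

Each assignment can double the number of distinct rank terms produced by (Red). We therefore treat actions directly, using the fact that they act on weights and residues in a simple way. Let $\varphi_0\in\Lx$ be an input of size $\ell$. An \emph{$h$-type} is the set of members of $\Sigma_h$ true in some regular model. The only $(-1)$-type is $\emptyset$.

\begin{definition}
A \emph{one-step model} of level $h\ge0$ consists of a set $V$ of atoms from $\Sigma$, weights $b_i\colon A_h\to P^\infty$ for $i\in\Agt$, and a finite list of pairs $(\sigma,y)$ with $\sigma\subseteq\Sigma_{h-1}$ and $y\in(P^\infty)^n$.

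Members of $\Sigma_h$ are evaluated in it as in a regular model. A pair $(\sigma,y)$ stands for a state that satisfies exactly the formulas of $\Sigma_{h-1}$ in $\sigma$, and whose distance for agent $i$ is $y_i+\sum_{\alpha\in A_h\setminus\sigma}b_i(\alpha)$. Assignments act on the weights alone. The action $N$ multiplies each vector $(b_i(\alpha))_{i\in\Agt}$ and each vector $y$ by $N$.
\end{definition}

\begin{lemma}\label{lem:small}
A set $\tau\subseteq\Sigma_h$ is an $h$-type iff it is the set of members of $\Sigma_h$ true in a one-step model with at most $\ell^2$ pairs, in which every $\sigma$ is an $(h-1)$-type.
\end{lemma}

\begin{proof}
A regular model $(S,U)$ induces a one-step model. Its valuation and weights are restrictions of those of $S$. Each $T\in U$ contributes the pair $(\sigma,y)$, where $\sigma$ is the $(h-1)$-type of $(T,U)$ and $y_i$ is the total weight in $B_i$ of the formulas outside $A_h$ that are false at $T$. By regularity there are finitely many distinct pairs, and repetitions are irrelevant. The construction preserves distances. It also commutes with pooling and with assignments to formulas in $A_h$, which cover all top-level actions in $\Sigma_h$. By induction on expressions, the model and its induced one-step model satisfy the same members of $\Sigma_h$.

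Suppose that $\tau$ is the $h$-type of $(S,U)$. Evaluate every member of $\Sigma_h$ in the induced one-step model, including both branches of each conditional term and the term of each assignment. Since actions are deterministic, each top-level occurrence is evaluated in just one updated one-step model. There are at most $\ell^2$ such occurrences. Mark a witnessing pair for each true occurrence of $\Dia_J\psi$ and each false occurrence of $\Box_J^k\psi$. For each occurrence of a rank term, mark a pair attaining the lexicographic minimum, if there is one. Delete the unmarked pairs.

By induction along the evaluation, every occurrence keeps its value. Indeed, if the earlier values are unchanged, then each action has the same effect as before on the weights and on the remaining pairs. Each modality or rank is then computed from a sublist that contains its witness, if it had one. So the smaller one-step model still yields $\tau$.

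Conversely, let a one-step model as in the statement yield $\tau$. For each of its pairs $(\sigma,y)$, the formula
\[
\bigwedge\sigma\wedge\bigwedge_{\psi\in\Sigma_{h-1}\setminus\sigma}\neg\psi
\]
is satisfiable, hence consistent. As in the proof of Theorem~\ref{th:dyn}, a static equivalent of it holds at the root of a tree model. Attach these trees, with their residues $y$, below a new root labelled by $V$ and the weights $b_i$, extended by $0$. Apply Lemma~\ref{lem:real}, with $X$ also containing the atoms of $\varphi_0$ and of these static formulas.

By (c), the state of each child has the prescribed $(h-1)$-type. By (a) and (b), the model at the root induces the given one-step model, together with pairs in which $y=(\infty,\dots,\infty)$. Every action preserves this vector, since pooling matrices have no zero row. So the extra pairs are never admissible, and the model has $h$-type $\tau$.
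\end{proof}

\begin{theorem}\label{th:transfer}
For every scale and notation as above, satisfiability in $\Lx$ is PSPACE-hard. It is decidable iff the constraint problem is decidable, and it is PSPACE-complete iff the constraint problem is in PSPACE.
\end{theorem}

\begin{proof}
\textbf{Lower bounds.} Satisfiability in the modal logic K is PSPACE-hard \cite{Ladner}, and each K-satisfiable formula holds at the root of a finite tree \cite{BdRV}. Read $\Box$ as $\Box_{\{1\}}^0$. Such a tree, with all weights and residues $0$, yields a finite model by Lemma~\ref{lem:real}. Conversely, any model $(S,U)$ yields a Kripke model on $U\cup\{S\}$, with the $R_{\{1\}}^0$-edges that end in $U$. This proves hardness, already for $\Lb$.

The constraint problem reduces to satisfiability in polynomial time. Replace each variable $x_j$ by $w_1(p_j)-w_1(p_j')$, using distinct atoms, and recall that $\Gamma=P-P$.

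\textbf{Upper bound.} We give a polynomial-space algorithm that makes queries of polynomial length to the constraint problem. It decides recursively whether $\tau\subseteq\Sigma_h$ is an $h$-type. It runs through all choices of:
\begin{enumerate}
\item a valuation $V$ and sets $\sigma_1,\dots,\sigma_m\subseteq\Sigma_{h-1}$ with $m\le\ell^2$, each checked recursively to be an $(h-1)$-type;
\item the set of entries equal to $\infty$ among the weights $b_i(\alpha)$ and the vectors $y_1,\dots,y_m$;
\item a truth value for each top-level formula occurrence in each member of $\Sigma_h$, where the member itself is true iff it lies in $\tau$.
\end{enumerate}

For each choice we express by a constraint that the other entries can be filled in accordingly. At most $\ell^2+1$ one-step models arise in the evaluation: the initial one, and one for each top-level occurrence of an action. Choice 2 determines the entries equal to $\infty$ in all of them, because an action $(i,\alpha){:=}t$ never creates or removes such an entry. Hence it determines which pairs are admissible at each stage. Introduce a variable for every other entry of each of these models, and for each top-level term occurrence. Distances other than $\infty$ are linear in these variables. The constraint is the conjunction of the following conditions.
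\begin{itemize}
\item Each initial variable entry satisfies $\Pos$.
\item Each updated model results from its predecessor. For pooling these are linear equations. An assignment of $t$ to an entry $x\ne\infty$ contributes $(\Pos(t)\wedge x'=t)\vee(\neg\Pos(t)\wedge x'=x)$. Unaffected entries are copied.
\item Each term variable has the right value. For $\kappa_{C,l}(\psi)$, let $I$ be the set of indices $j$ of $J(C)$-admissible pairs with $\psi\in\sigma_j$, and let $d^j$ be their current distance vectors. If $I=\emptyset$, the variable is $0$. Otherwise, for some $j\in I$, it equals the $l$-th component of $Cd^j$, and $Cd^j\lex Cd^{j'}$ for all $j'\in I$. Every other term gives a linear equation, with conditional terms resolved by choice 3.
\item Each formula occurrence has its chosen truth value, given the values of its immediate constituents. For atoms, connectives, $[a]$, $\Dia_J$ and $\tri_i^\infty$, this is checked directly. The other cases give Boolean combinations of linear conditions.
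\end{itemize}
The constraint has polynomial size. By induction along the evaluation, its solutions correspond to the one-step models that agree with the three choices. By Lemma~\ref{lem:small}, $\tau$ is an $h$-type iff some choice gives a solvable constraint.

The recursion has depth $O(\ell)$, and each call stores polynomially many bits. Finally, $\varphi_0$ is satisfiable iff it belongs to some $h$-type, where $h$ is its depth.
\end{proof}

It remains to solve constraints over the ordinals. The point to be settled is that a solution may use exponents that do not occur in the input.

\begin{lemma}\label{lem:np}
Let $1\le\theta\le\varepsilon_0$, and let ordinals be written in hereditary Cantor normal form with binary coefficients. The constraint problem of $\mathbb{O}_\theta$ is in NP.
\end{lemma}

\begin{proof}
Consider a constraint with $m$ atomic parts, and a solution of it. Let $E$ consist of $0$ and the exponents $e$ with $k_e\ne0$ for some constant $k$ in the constraint. For each part $t\ge0$ in which $t$ has a nonzero value, mark the leading exponent of that value. For each false part $\Pos(t)$, mark one exponent at which the value of $t$ has a negative coefficient. Let $E'$ consist of $E$ and the at most $m$ marked exponents.

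Terms are evaluated coefficientwise, and constants vanish outside $E$. So setting all coefficients of the solution outside $E'$ to $0$ preserves the truth value of every atomic part.

Now let $e\in E'\setminus E$. Let $e_0$ be the largest member of $E$ below $e$, and suppose that $e$ is the $j$-th member of $E'$ above $e_0$. Then $j\le m$ and $e_0<e_0+j\le e$. Moving each such $e$ to $e_0+j$, and fixing $E$, is an order-preserving injection of $E'$ into $\theta$. Moving the coefficients along it again preserves all truth values. Hence a solvable constraint has a solution whose exponents lie in
\[
E''=\{e+j:e\in E,\ 0\le j\le m\}\cap\theta.
\]

This set can be computed and sorted in polynomial time. Introduce an integer unknown for each variable and each exponent in $E''$. Then $\Pos(t)$ becomes a conjunction of linear inequalities, and $t\ge0$ becomes a lexicographic comparison. We obtain a Boolean combination of integer linear inequalities of polynomial size. Guess their truth values, and use the fact that feasibility of integer linear systems with binary coefficients is in NP \cite{Pap}.
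\end{proof}

\begin{theorem}\label{th:pspace}
Let $1\le\theta\le\varepsilon_0$, with ordinals written as in Lemma~\ref{lem:np}. Over $\mathbb{O}_\theta$, satisfiability of $\Lb$-formulas in arbitrary models and satisfiability of $\Lx$-formulas in regular models are both PSPACE-complete. The latter is also PSPACE-complete over the rational scale, with grades written as fractions of binary integers.
\end{theorem}

\begin{proof}
For $\Lx$ over $\mathbb{O}_\theta$, combine Theorem~\ref{th:transfer} and Lemma~\ref{lem:np}. By Theorem~\ref{th:ord}, a satisfiable basic formula has a finite, hence regular, model. So the upper bound applies to $\Lb$, and the lower bound was proved for $\Lb$. Over the rationals, $\Pos(t)$ means $t\ge0$, and the constraint problem is in NP by linear programming.
\end{proof}

\section{Conclusion}

The completeness and complexity theorems of \cite{LR} extend to ordinal grades, and, on regular bases, to a language that compares degrees and changes belief bases. Completeness holds over every ordinal scale, and the PSPACE bound holds for grades below $\varepsilon_0$. Over a general scale, membership in PSPACE depends only on the scale's own constraint problem.

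Lorini and Rozplokhas also propose a qualitative variant based on set inclusion. We can express inclusion in a given finite set of beliefs, but we have not treated the operator that selects the states whose sets of violated beliefs are minimal under inclusion. Nor have we treated nondeterministic actions, for which the counting argument of Lemma~\ref{lem:small} does not apply, or public actions that change the states in the context.

\end{document}
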